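# Near-Optimal Energy Balancing for Dense Sensor Networks of Arbitrary Topology with Large Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network that gathers data by compressive sensing must activate, in every timeslot, a set of nodes that is connected to the sinks and contains a prescribed number of sensors. Du, Gkatzikis, Fischione and Xiao studied energy balancing for this problem on a line and left more general networks open. We treat arbitrary undirected topologies under a density condition. A network is $\tau$-dense if splitting it into $\omega$ components requires deleting sensors whose total energy is at least $\tau(\omega-1)$ times the largest battery. We allow a fixed number of sinks and a fixed number of zones, each zone with its own quota of active sensors. We give a polynomial-time upper bound on the lifetime and an exponential balancing rule that uses polynomially many arithmetic operations per timeslot. For $\tau\ge2$, the rule attains a fraction
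$$1-O\big(\log^2\tau/\tau\big)-2\sqrt{\ln N/E_{\min}}$$
of the bound, where $N$ is the number of sensors and $E_{\min}$ is the smallest battery. It is therefore asymptotically optimal for dense planar deployments of any shape with large, comparable batteries. The dependence on density is optimal up to the logarithmic factor: with two zones, a ratio $1-c/\tau$ is NP-hard for an absolute constant $c>0$.

## I. Introduction

Battery-powered wireless sensor networks (WSNs) are often deployed far more densely than a single round of measurements requires. Compressive sensing exploits this redundancy. The field is estimated from a subset of the sensors while the others sleep, and with compressive data gathering all active sensors spend about the same energy [2], [3]. A schedule must keep the active sensors connected to the sinks and must activate enough of them.

Du et al. [1] asked whether balancing the residual energies maximizes lifetime under these two constraints. They analyzed nodes on a line with a common range. They left open the case of more general networks, such as deployments in the plane, and the question of rounding a relaxation into a good schedule.

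The obstacle is the choice made in a single timeslot. On a line, dynamic programming finds the best connected set of a given size. In a general graph this is the node-weighted $k$-MST problem, which is hard to approximate within a logarithmic factor [9].

We show that in a dense network this problem need not be solved. Suppose that a sensor may be counted several times in one timeslot, provided that it pays each time. The relaxed problem is tractable in every graph. One relaxed activation can be much cheaper than any real one, but over a whole lifetime the repetitions can be exchanged for distinct sensors at little cost. Our main results are the following.

- For a fixed number of sinks and zones, the relaxation gives an upper bound $\bar T$ on the lifetime that is computable in polynomial time (Theorem 1).
- In every $\tau$-dense network with $q$ zones, an exponential balancing rule lasts at least $(1-2\sqrt{\ln N/E_{\min}})\,\bar T/\beta$ timeslots, where $\beta=1+O(q\log^2(\tau+2q)/\tau)$ (Theorems 2 and 3). Every quota is met in every timeslot, and no geometry is assumed.
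- For each fixed integer $\tau\ge1$, a ratio $1-c/\tau$ is NP-hard, even with one sink, two zones and identical large batteries (Theorem 4).
- In the plane, the rule of [1] can attain an arbitrarily small fraction of the maximum lifetime, however large the density and the batteries are (Theorem 5).

The guarantees are asymptotic in nature, and the constant in $\beta$ is large. As in [1], the quotas are taken as the model of monitoring quality. We do not study signal recovery itself.

Section II reviews earlier work. Section III gives the model, the relaxation and the balancing rule, and Section IV analyzes the rule. Section V contains the negative results, and Section VI concludes. The lemmas are proved in the appendices.

## II. Related Work

### A. Lifetime maximization by packing

Chang and Tassiulas [4] formulated lifetime maximization as a flow problem and used routing costs that grow as batteries drain. Exponential costs are the standard tool for packing problems [5], [6]. They turn an approximation algorithm for the cheapest feasible set into one for lifetime, as Berman et al. [7] showed for sensor coverage. Our balancing rule and its potential function are of this known type.

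In unit disk graphs, approximation schemes are known for weighted covering [8], for Steiner trees [14] and for weighted connected domination [15]. Ene, Korula and Vakilian [13] study packings of connected dominating sets under node capacities. These problems prescribe what must be covered or connected. With a cardinality constraint, the schedule must also decide which part of the network each timeslot uses.

### B. Connectivity and cardinality constraints

The closest work is [1], which reports asymptotic optimality and a ratio of one half for its rule on a line. We use its model but none of its theorems.

Beyond the line, known results apply through node-weighted $k$-MST. This problem has a logarithmic approximation in general graphs [9], [10] and a $(4+\varepsilon)$-approximation in planar graphs [11]. In unit disk graphs, a constant factor follows from the edge-weighted algorithm [12], because connected sets have spanning trees of bounded degree. We know of no earlier lifetime guarantee under these constraints that tends to one in dense networks of two or more dimensions. Our approach avoids approximating the cheapest feasible set. It compares the chosen set with the *average* set of an optimal relaxed schedule.

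Our density is an energy-weighted variant of Chvátal's toughness [16]. Lemma 3 adapts the familiar moat argument for Steiner trees [17]. Lemma 4 is related to the study of spanning walks in tough graphs [18], and the recursion in Lemma 2 follows Dreyfus and Wagner [19]. The main new ingredient is the rounding in Lemma 5.

## III. Problem Formulation and Preliminaries

The network is a connected undirected graph $\mathcal G$. Its vertices are a set $V$ of $N\ge2$ sensors and a set $\mathcal S$ of $s\ge1$ sinks. Sinks are always active. Sensor $v$ can be active in at most $E_v$ timeslots, where $E_v$ is a positive integer. A vertex set is *connected* if it induces a connected subgraph. For a vector $y$, we write $y(X)=\sum_{v\in X}y_v$.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $E_{\min},E_{\max}$ | smallest and largest initial energy |
| $V_j,M_j$ | zone $j$ and its quota, $1\le j\le q$ |
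| $\omega(\mathcal G-X)$ | number of components after deleting $X$ |
| $T_{\max},\bar T$ | maximum lifetime and its upper bound |
| $T_B$ | lifetime achieved by Algorithm 1 |
| $w_v$ | price of sensor $v$ (sinks have price 0) |

**Assumption 1 (Density).** The network is *$\tau$-dense* for a known $\tau>0$, that is,
$$E(X)\ \ge\ \tau E_{\max}\big(\omega(\mathcal G-X)-1\big)\qquad\text{for all }X\subseteq V. \tag{1}$$

For radio networks, this follows from ordinary redundancy. Call a set of sensors a *separator* if its deletion disconnects $\mathcal G$.

**Lemma 1.**

(a) Suppose that no sensor has more than $\alpha$ pairwise nonadjacent neighbours, and that every separator has energy at least $\kappa E_{\max}$. Then the network is $(\kappa/\alpha)$-dense.

(b) Let nodes in the plane be adjacent when their distance is at most $r$. Suppose that they lie in a union of grid squares of side $r/\sqrt5$ that is connected through shared sides, and that each square contains at least $k\ge1$ sensors. Then the network is $kE_{\min}/(5E_{\max})$-dense.

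*Proof.* See Appendix A. ∎

**Remark 1.** With a common range, $\alpha$ is bounded in every fixed dimension. Any number of sinks joined by a wired backhaul can be merged into one vertex, and this preserves (1).

### A. Lifetime maximization problem

The sensors are partitioned into arbitrary zones $V_1,\dots,V_q$, with integer quotas $1\le M_j\le|V_j|$.

**Definition 1.** A set $P\subseteq V$ is a *feasible profile* if $P\cup\mathcal S$ is connected and $|P\cap V_j|\ge M_j$ for every $j$.

The maximum lifetime $T_{\max}$ is the largest length of a sequence of feasible profiles in which each sensor $v$ occurs at most $E_v$ times. The problem of [1] has $q=1$ and $s=2$. Several zones allow the designer to require measurements from different parts of the field.

### B. Relaxation by repeated activation

**Definition 2.** A *relaxed profile* is a vector $n\in\mathbb Z_{\ge0}^V$ such that $\operatorname{supp}(n)\cup\mathcal S$ is connected and $M_j\le n(V_j)\le N$ for every $j$.

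Let $z_n$ be the time spent in relaxed profile $n$, and define
$$
\bar T=\max_{z\ge0}\ \sum_n z_n\quad\text{s.t.}\quad \sum_n z_nn_v\le E_v,\qquad \sum_n z_nn_v\le\sum_n z_n\qquad(v\in V). \tag{2}
$$
The last constraint says that a sensor is counted at most once per timeslot on average.

**Lemma 2.** For nonnegative prices $w$, a relaxed profile minimizing $w\cdot n$ can be found with $N^{O(q+s)}$ additions and comparisons.

*Proof.* See Appendix B. ∎

**Theorem 1.** In every network, $T_{\max}\le\bar T$. For fixed $q$ and $s$, an optimal solution of (2) with polynomial support can be computed in polynomial time.

*Proof.* Given a schedule, let $z_n$ count the timeslots whose profile has indicator vector $n$. This is feasible in (2).

The dual of (2) minimizes $E\cdot y$ over $y,u\ge0$, subject to $(y+u)\cdot n\ge1+u(V)$ for all relaxed profiles $n$. Lemma 2 separates these constraints. The ellipsoid method therefore solves the dual and recovers a primal optimum supported on the constraints that it generates [20]. ∎

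### C. Energy balancing rule

Let $p_v$ be the residual energy of $v$ divided by $E_v$, and put $\eta=\sqrt{E_{\min}\ln N}$.

**Algorithm 1 (Exponential energy balancing).**

1. Solve (2) once.
2. While every sensor has positive residual energy:
   - set $w_v=E_v^{-1}e^{\eta(1-p_v)}$ for all $v\in V$;
   - obtain a feasible profile from Algorithm 2 below;
   - activate this profile for one timeslot.

## IV. Performance Analysis of the Balancing Rule

Throughout this section, Assumption 1 holds. For positive sensor prices $w$, put
$$W=\sum_{v\in V}E_vw_v,\qquad L=\frac{2W}{\tau E_{\max}},$$
where $E_v$ is always the initial energy. The average price in a solution of (2) is at most $W/\bar T$. We seek a feasible profile that costs little more.

### A. Trees and tours in dense networks

**Lemma 3.** Let $0\le c\le w$ be vertex costs. Let $d(a,b)$ be the least cost of a path from $a$ to $b$, including both ends. For every nonempty vertex set $A$, a minimum spanning tree on $A$ with edge lengths $d$ has length at most $L+2c(A)$.

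In particular, one can find in polynomial time a connected set $F\supseteq A$ with $w(F\setminus A)\le L$.

*Proof.* See Appendix C. ∎

**Lemma 4.** For every $B\subseteq V$ with $|B|\ge2$, one can find in polynomial time a cyclic order of $B$ and a walk, called a *link*, from each element to its successor. The total price of the internal vertices of all links, counted with multiplicity, is at most $22L$.

*Proof.* See Appendix D. ∎

**Remark 2.** Lemma 3 alone does not make connectivity cheap. Paying $L$ in every timeslot is negligible only when $\bar T\ll\tau E_{\max}$. The rounding below divides each tour among many profiles, so its overhead does not grow with $\bar T$.

### B. Rounding the relaxation

Set
$$\varepsilon=\frac1{\tau+2q},\qquad J=\Big\lceil\log_2\frac2\varepsilon\Big\rceil,\qquad \beta=1+\frac{2200\,qJ^2}{\tau}.$$
Let $H_j$ consist of $M_j$ cheapest sensors of $V_j$, let $\lambda_j$ be the largest price in $H_j$, and put $H=\bigcup_jH_j$. Define
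$$w'_v=\max\{w_v,\lambda_j\}\quad(v\in V_j),\qquad Y=\sum_v(w'_v-w_v).$$

**Definition 3.** A *draft* is a pair $(n,R)$ with $n\in\mathbb Z_{\ge0}^V$ and $R\subseteq V$, such that $\operatorname{supp}(n)\cup R\cup\mathcal S$ is connected. Its *cost* is $w'\cdot n+w(R)$. It is *short in zone $j$* if $|\operatorname{supp}(n)\cap V_j|<M_j$. Its number of *duplicates* in that zone is
$$d_j=n(V_j)-|\operatorname{supp}(n)\cap V_j|.$$

The sensors in $R$ are relays, which are paid for but not counted. If a draft is short in no zone, then $\operatorname{supp}(n)\cup R$ is a feasible profile whose price is at most the cost of the draft.

**Definition 4.** A *plan* is a finite list of drafts with positive weights summing to $\bar T$. Its cost is the weighted sum of their costs. It is *regular* if the following hold for every zone $j$.

- (P1) Each draft that is short in zone $j$ has $n(V_j)=M_j+\lfloor\varepsilon M_j\rfloor$.
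- (P2) For each $v\in V_j$, the weighted sum of $n_v$ over these drafts is at most $2E_{\max}$.

We write $\Phi_j$ for the weighted sum of $d_j$ over these drafts.

By (P1), a draft that is short in zone $j$ satisfies
$$\varepsilon M_j<\lfloor\varepsilon M_j\rfloor+1\le d_j<2M_j. \tag{3}$$

To apply a random operation to a draft means to replace it by all its outcomes, dividing its weight according to their probabilities. The algorithm is thus deterministic.

**Lemma 5 (Scattering).** Given a regular plan and a zone $j$, one can compute a regular plan in which

- $\Phi_j$ is at most $1-1/(4J)$ times its former value;
- $\Phi_{j'}$ is unchanged for $j'\ne j$;
- the cost has increased by at most $176W/\tau$.

The new plan has at most $N+q+2$ drafts. The number of arithmetic operations is polynomial in the sizes of the network and the old plan.

*Proof.* See Appendix E. ∎

The idea is that drafts put equal numbers of duplicates into a common pool. Each receives in return a segment of a tour through a random sample of the pool. Few of the sensors that a draft receives belong to it already, because no sensor carries much load.

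**Algorithm 2 (Rounding).**

1. If $Y\ge L$, return the sensors of the connected set given by Lemma 3 for $A=H\cup\mathcal S$.
2. Form a plan from the solution of (2), giving weight $z_n$ to the draft $(n,\emptyset)$.
3. For each zone $j$, pad every draft that is short in that zone. First delete duplicates until $n(V_j)=M_j$. Then choose $v\in V_j$ with probability $n_v/M_j$, and add $\lfloor\varepsilon M_j\rfloor$ to $n_v$.
4. Apply Lemma 5 to each zone $6J^2$ times.
5. Return $\operatorname{supp}(n)\cup R$ for a cheapest draft that is short in no zone.

**Theorem 2.** In a $\tau$-dense network, for all positive prices, Algorithm 2 returns a feasible profile $P$ with
$$w(P)\le\beta\,W/\bar T.$$

*Proof.* Let $\mu=\min\{E_{\max},\bar T\}$. By (2), the load $\sum_nz_nn_v$ of sensor $v$ is at most $E_v$ and at most $\mu$. Every relaxed profile satisfies $w'\cdot n\ge\sum_jM_j\lambda_j=w(H)+Y$. Hence
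$$\bar T\,\big(w(H)+Y\big)\ \le\ \sum_nz_n\,w'\cdot n\ \le\ W+\mu Y. \tag{4}$$

Suppose that $Y\ge L$. The profile returned in Step 1 is feasible, and its price is at most $w(H)+L$. By (4),
$$\bar T\big(w(H)+L\big)\le W+\mu Y-\bar T(Y-L)\le W+\mu L\le(1+2/\tau)W.$$

Now suppose that $Y<L$. By (4), the plan of Step 2 costs at most $(1+2/\tau)W$. Step 3 preserves supports and multiplies each load by at most $1+\varepsilon$. The resulting plan is regular. Its cost is at most $(1+\varepsilon)(1+2/\tau)W\le(1+4/\tau)W$.

At this point $\Phi_j\le2M_j\bar T$ by (3). After Step 4,
$$\Phi_j\le2M_j\bar T\,e^{-3J/2}\le2M_j\bar T\,4^{-J}\le\varepsilon^2M_j\bar T.$$
By (3) again, the drafts that are short in zone $j$ have total weight at most $\varepsilon\bar T$. So the drafts that are short in no zone have weight at least $(1-q\varepsilon)\bar T>0$.

The final plan costs at most $(1+x)W$, where $x=(4+1056\,qJ^2)/\tau$. Since $1/(1-q\varepsilon)\le\min\{2,1+q/\tau\}$, averaging gives
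$$w(P)\le\frac{1+x}{1-q\varepsilon}\cdot\frac W{\bar T}\le\Big(1+\frac q\tau+2x\Big)\frac W{\bar T}\le\beta\frac W{\bar T}.\qquad∎$$

### C. Lifetime achieved by Algorithm 1

**Theorem 3.** Let the network be $\tau$-dense, and put $\xi=\sqrt{\ln N/E_{\min}}$. Algorithm 1 produces a feasible schedule whose lifetime satisfies
$$\frac{1-2\xi}{\beta}\,\bar T\ \le\ T_B\ \le\ T_{\max}\ \le\ \bar T.$$
For fixed $q$ and $s$, the preprocessing takes polynomial time. Each timeslot then takes a number of real arithmetic operations, including exponentials, that is polynomial in the input size.

*Proof.* Energies are integers, and the algorithm stops as soon as one of them reaches zero. The schedule is therefore feasible. The running time follows from Theorem 1 and Lemmas 3 and 5.

For the lower bound we may assume $\xi<1/2$. Note that $\xi=\eta/E_{\min}=(\ln N)/\eta$. The quantity $W=\sum_ve^{\eta(1-p_v)}$ equals $N$ at the start and is at least $e^\eta$ at the end.

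We have $e^y-1\le y(1+y)$ for $0\le y\le1$. So activating $P$ increases $W$ by
$$\sum_{v\in P}E_vw_v\big(e^{\eta/E_v}-1\big)\le\eta(1+\xi)\,w(P)\le\frac{\eta(1+\xi)\beta}{\bar T}\,W,$$
where the last step is Theorem 2. It follows that
$$\eta\le\ln N+T_B\,\eta(1+\xi)\beta/\bar T.$$
Thus $T_B\ge\frac{1-\xi}{1+\xi}\,\bar T/\beta\ge(1-2\xi)\bar T/\beta$. ∎

**Corollary 1.** Consider a planar deployment as in Lemma 1(b), with $k\ge2$, fixed $q$, and bounded $E_{\max}/E_{\min}$. Then
$$T_B\ge\Big(1-O\big(\log^2k/k\big)-2\sqrt{\ln N/E_{\min}}\Big)\,T_{\max}.$$
The implied constant does not depend on the size or shape of the field, the positions of the sinks, or the quotas.

*Proof.* Combine Lemma 1(b) with Theorem 3. ∎

## V. Worst-Case Evaluations

We first show that the loss due to finite density can be improved by at most the logarithmic factor, unless P = NP.

**Theorem 4.** There is a constant $c>0$ such that, for every fixed integer $\tau\ge1$, approximating $T_{\max}$ within a factor $1-c/\tau$ is NP-hard on $\tau$-dense networks. This holds with one sink, two zones and identical batteries of any prescribed size $E$.

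*Proof.* We use the hardness of vertex cover in cubic graphs [21]. There is a constant $0<\gamma\le1$ for which the following is NP-hard. Given a cubic graph $\Gamma$ and an integer $k$, distinguish whether its minimum vertex cover has size at most $k$ or at least $(1+\gamma)k$.

Let $\Gamma$ have $\nu$ vertices and $m=3\nu/2$ edges. We may assume $\nu/2\le k\le\nu$, since the other cases are trivial. Put $h=\lceil2\tau\nu/k\rceil$, so that $2\tau\le h\le4\tau$.

*Construction.* Zone 2 has quota $k$. It is a clique of $hk$ sensors, all adjacent to the sink. Assign disjoint groups of $2\tau$ of these sensors to the vertices of $\Gamma$.

Zone 1 has quota $m$. It contains one *edge sensor* for each edge of $\Gamma$, adjacent to the groups of its two ends. It also contains a clique of $h-1$ *gates* and $(h-1)(m-1)$ *reservoir* sensors. The gates are adjacent to all of zone 2.

*Density.* Suppose that $X$ misses a sensor of zone 2. Then every component of $\mathcal G-X$ other than that of the sink is an isolated edge sensor or the remaining reservoir. Isolating $y$ edge sensors requires deleting at least $2y/3$ groups, hence at least $\tau y$ sensors. Isolating the reservoir requires deleting all $h-1\ge\tau$ gates. So (1) holds.

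If $X$ contains zone 2, then $|X|\ge2\tau\nu$ and $\omega(\mathcal G-X)-1\le m+1\le2\nu$. So (1) holds again.

*A small cover exists.* One feasible profile consists of all edge sensors and $k$ sensors of zone 2 that represent a cover. Each of $h-1$ further profiles consists of a gate, $m-1$ reservoir sensors and $k$ sensors of zone 2. These profiles can be chosen disjoint, so $T_{\max}\ge hE$.

*No small cover exists.* Suppose that a schedule uses a gate in $b$ timeslots and no gate in $a$ timeslots. Then $b\le(h-1)E$. A profile without a gate cannot reach the reservoir. It therefore contains all edge sensors, and hence at least $(1+\gamma)k$ sensors of zone 2. The energy of zone 2 gives $(1+\gamma)a+b\le hE$. Consequently
$$a+b\le\frac{hE+\gamma b}{1+\gamma}\le hE-\frac{\gamma E}{1+\gamma}\le\Big(1-\frac{\gamma}{8\tau}\Big)hE.$$
Any $0<c<\gamma/8$ proves the theorem. ∎

**Remark 3.** For one zone we do not prove hardness, but the gap to $\bar T$ can still be of order $1/\tau$. On a line with range $r$, put the sink and one sensor at $0$, then $\tau$ sensors at $r$ and $\tau$ sensors at $2r$. Let all batteries be $E$ and the quota be 2. This network is $\tau$-dense. Every feasible profile contains a sensor at $r$, so $T_{\max}\le\tau E$. The relaxation can pair the sensors at $r$ and $2r$, and can also count the sensor at $0$ twice. Hence $\bar T\ge(\tau+\frac12)E$.

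We next consider the rule of [1], with one zone of quota $M$. Let $M_c$ be the least number of live sensors that connect the sinks. The rule activates a feasible profile of exactly $\max\{M,M_c\}$ live sensors that maximizes the sum of the $p_v$.

**Theorem 5.** For all positive integers $\tau,k,E$, there is a $\tau$-dense deployment in the plane, with a common range, two sinks and identical batteries $E$, on which this rule lasts at most $T_{\max}/k$ timeslots.

*Proof.* Let the range be 1, let $M=1$, and put $b=5\tau$. Place the sinks at $(0,0)$ and $(2k+2,0)$. Place $b$ sensors at each *middle point* $(x,0)$, for integers $1\le x\le2k+1$. Place $kb$ sensors at each of the following integer points:

- $(x,2)$ for $0\le x\le2k$, and $(x,1)$ for even $x$ in this range;
- $(x,-2)$ for $2\le x\le2k+2$, and $(x,-1)$ for even $x$ in this range.

Every separator contains all sensors at some point. By Lemma 1(a) with $\alpha=5$, the network is $\tau$-dense.

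The only shortest route between the sinks follows the middle points. The rule therefore spends one unit at every middle point in each timeslot. After $bE$ timeslots all middle points are exhausted, and the sinks are disconnected.

For $1\le i\le k$, consider the route that follows the upper row, descends along $x=2i$, and continues along the lower row. It meets just one middle point, and these points differ for different $i$. Each route can be used $bE$ times, so $T_{\max}\ge kbE$. ∎

## VI. Conclusion

For a fixed number of sinks and zones, the maximum lifetime of a dense network with large batteries is asymptotically the value of a tractable linear program. Exponential energy balancing attains this value asymptotically, whatever the topology. In the limit of large batteries, the loss due to density $\tau$ is $O(\log^2\tau/\tau)$. With two zones, a loss of order $1/\tau$ is unavoidable in polynomial time unless P = NP.

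It remains open whether the logarithmic factor can be removed, and whether the hardness holds for a single zone. It would also be useful to have a guarantee for batteries of constant size, and a distributed version of the rule.

## Appendix A. Proof of Lemma 1

(a) Suppose that $\mathcal G-X$ has $\omega\ge2$ components. The neighbours in $X$ of any one component form a separator. Each sensor of $X$ is adjacent to at most $\alpha$ components. Summing over the components gives $\alpha E(X)\ge\omega\kappa E_{\max}$.

(b) Among six points within distance $r$ of a sensor, either one coincides with the sensor or two subtend an angle of at most $60^\circ$ at it. In both cases two of the points are adjacent. So $\alpha=5$ is valid.

Nodes in the same square, or in squares that share a side, are adjacent. The network thus stays connected as long as each square keeps a sensor. Every separator therefore has energy at least $kE_{\min}$, and (a) applies. ∎

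## Appendix B. Proof of Lemma 2

Treat each sink as an additional zone. The *type* of a multiset of vertices is its vector of counts in the $q+s$ zones. For a type $m\in\{0,\dots,N\}^{q+s}$, let $g(v,m)$ be the least price of a multiset of type $m$ that contains $v$ and has connected support. Put $g(v,m)=\infty$ if there is none.

Types of total size one are immediate. For larger types,
$$g(v,m)=\min\big\{g(v,m')+g(u,m-m')\big\},$$
where $u$ equals $v$ or is adjacent to $v$, and both $m'$ and $m-m'$ are nonzero types.

Indeed, the sum of two such multisets has connected support. Conversely, given a multiset, take a spanning tree of its support and attach each additional copy of a vertex to the first copy. Deleting an edge at $v$ splits the multiset as required.

The answer is the minimum over all $v$ and all types with $m_j\ge M_j$ for every zone and count one for every sink. ∎

## Appendix C. Proof of Lemma 3

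For $\rho\ge0$, join two elements of $A$ when $d(a,b)\le\rho$, and let $N_\rho$ be the number of components of this graph on $A$. By Kruskal's algorithm, the minimum spanning tree has length $\int_0^\infty(N_\rho-1)\,d\rho$.

Let $f(u)=\min_{a\in A}d(a,u)$. In particular, $f(a)=c_a$ for $a\in A$. Define
$$I_\rho=\{u:f(u)\le\rho/2\},\qquad X_\rho=\{u:f(u)-c_u\le\rho/2<f(u)\}.$$
Every member of $X_\rho$ has positive cost, so it is a sensor.

If $u\in I_\rho$ and $u'$ is adjacent to $u$, then $f(u')-c_{u'}\le f(u)$. Thus $u'\in I_\rho\cup X_\rho$. A path in $\mathcal G-X_\rho$ that starts in $I_\rho$ therefore stays in $I_\rho$.

Assign to each vertex an element of $A$ attaining $f$, and assign each element of $A$ to itself. Adjacent vertices of $I_\rho$ are assigned elements $a,b$ with $d(a,b)\le\rho$. So two elements of $A\cap I_\rho$ in the same component of $\mathcal G-X_\rho$ lie in the same component of the graph on $A$. By (1),
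$$N_\rho-1\ \le\ \frac{E(X_\rho)}{\tau E_{\max}}+\big|\{a\in A:c_a>\rho/2\}\big|.$$
Each sensor $u$ belongs to $X_\rho$ for an interval of length $2c_u$. Integrating gives the bound $L+2c(A)$.

For the last assertion, take $c=0$ on $A$ and $c=w$ elsewhere. Let $F$ consist of $A$ and the paths that realize the tree edges. ∎

## Appendix D. Proof of Lemma 4

Partition $B$ into paths of $\mathcal G[B]$ as follows. Start with single vertices, and join two paths whenever an end of one is adjacent to an end of the other. When this stops, name the ends of each path its *head* and *tail*. They coincide for a single vertex. The heads form an independent set, and so do the tails. Consecutive vertices of a path are linked at no cost.

If there is only one path, Lemma 3 supplies a link between its ends with internal price at most $L$. So assume that there are at least two paths.

Apply Lemma 3 to the heads, with cost zero on the heads and $w$ elsewhere. The tree has length at most $L$. For each head, choose an incident tree edge, and call the next vertex on the path realizing that edge the *port* of the head. By independence, the port is not a head, so its price is at most the length of the edge. Each edge is chosen at most twice. These ports thus have total price at most $2L$, counted with multiplicity. Choose ports for the tails in the same way.

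Now apply Lemma 3 with $c=w$ to the set of all ports. This gives a tree of length at most $L+2\cdot4L=9L$. For each path of the partition, add a *special edge*, possibly a loop, between its two ports. The resulting multigraph has an even number of vertices of odd degree. Doubling a suitable subset of the tree edges makes all degrees even. Take an Euler circuit.

List the paths of the partition in the order and direction in which the circuit traverses their special edges. This is a cyclic order of $B$. The link from one path to the next goes to the exit port of the first path, follows the intervening tree edges, and enters the next path from its port. Its internal price is at most the length of these tree edges plus the price of the exit port. The total is at most $2\cdot9L+4L=22L$. ∎

## Appendix E. Proof of Lemma 5

Write $U,M,\lambda,\Phi$ for $V_j,M_j,\lambda_j,\Phi_j$. In this proof, "short" means short in zone $j$. Index the drafts by $i$, with weights $z_i$, vectors $n^i$, and $d^i$ duplicates in $U$. If $\Phi=0$, only the final reduction of the list is needed, so assume $\Phi>0$.

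**Choosing the drafts.** By (3), every short draft has $d^i\in[k,2k)$ for one of the $J$ values
$$k=2^a\big(\lfloor\varepsilon M\rfloor+1\big),\qquad 0\le a<J.$$
Choose the range that contributes most to $\Phi$. Let $\mathcal A$ be the set of short drafts in this range, and let $Z$ be their total weight. Then
$$2kZ\ge\Phi/J. \tag{5}$$
Only drafts in $\mathcal A$ will change.

For each $i\in\mathcal A$, select $k$ duplicates. That is, choose an integer vector $a^i$ supported on $U$, with $a^i(U)=k$ and $0\le a^i_v\le\max\{n^i_v-1,0\}$. Put
$$b_v=\sum_{i\in\mathcal A}z_ia^i_v,\qquad K=4E_{\max},\qquad\theta_v=b_v/K.$$
Then $b(U)=kZ$, and (P2) gives $\theta_v\le1/2$.

Let $B\subseteq U$ be a random set for which the events $v\in B$ are pairwise independent and have probabilities $\theta_v$. For each outcome with $|B|>k$, fix a cyclic order and links by Lemma 4. By Lemma 3, also fix a connected set $F\supseteq H_j\cup\mathcal S$ with $w(F\setminus H_j)\le L$.

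**The operation.** For a draft $i\in\mathcal A$, choose an *anchor* $v$ with probability $a^i_v/k$. Then draw $B$ conditioned on $v\in B$.

*Case 1: $|B|>k$.* Let $Q$ consist of the $k$ successors of $v$ in the cyclic order, so that $v\notin Q$. Replace $n^i$ by $n^i-a^i+\mathbf 1_Q$. Add to $R$ the internal sensors of the $k$ links that lead from $v$ through $Q$.

The old support is retained and contains $v$, so the result is a draft. Its total count in $U$ is unchanged. Its cost increases by at most
$$-w'\cdot a^i+w'(Q)+(\text{internal price of these }k\text{ links}). \tag{6}$$

*Case 2: $|B|\le k$.* Put $Q=\emptyset$ and $m=M-|\operatorname{supp}(n^i)\cap U|$. Then $1\le m\le d^i$, and $H_j$ has at least $m$ sensors outside $\operatorname{supp}(n^i)$.

List $F$ in the order of a graph search from a sink. Take the shortest prefix that contains $m$ such sensors. Delete all duplicates in $U$, count each of these $m$ sensors once, and add to $R$ the sensors of the prefix outside $H_j$.

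The prefix is connected and contains a sink, so the result is a draft. It is no longer short. We have $w'=\lambda$ on $H_j$ and $w'\ge\lambda$ on $U$. Hence the cost increases by at most
$$-w'\cdot a^i-(d^i-k)\lambda+m\lambda+L\ \le\ -w'\cdot a^i+kw'_v+L. \tag{7}$$

In both cases (P1) is preserved. The counts in other zones do not change, so neither do their conditions (P1) and (P2) or their values $\Phi_{j'}$.

**The weight of an outcome.** Fix a possible outcome $B_0$ of $B$ and a sensor $v\in B_0$. The total weight of all outcomes with anchor $v$ and set $B_0$ is
$$\sum_{i\in\mathcal A}z_i\,\frac{a^i_v}{k}\cdot\frac{\Pr[B=B_0]}{\theta_v}=\frac Kk\Pr[B=B_0]. \tag{8}$$
This does not depend on $v$. If $|B_0|>k$, then as $v$ ranges over $B_0$, every element of $B_0$ lies in exactly $k$ of the sets $Q$, and every link is used exactly $k$ times.

**Loads.** Fix $u\in U$. Removing the vectors $a^i$ lowers its load by $b_u$. By (8), the sets $Q$ add
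$$K\Pr\big[u\in B,\ |B|>k\big]\le K\theta_u=b_u.$$
Outcomes of Case 2 are not short. So the load of short drafts on $u$ does not increase, and (P2) is preserved.

**Cost.** The terms $-w'\cdot a^i$ in (6) and (7) contribute $-w'\cdot b$ in total. For a fixed $B_0$, sum the remaining terms over the anchors $v\in B_0$. The sum is at most $kw'(B_0)+22kL$ in Case 1. It is at most $kw'(B_0)+kL$ in Case 2, since there $|B_0|\le k$. By (8), the cost of the plan increases by at most
$$-w'\cdot b+K\,\mathbb E\big[w'(B)\big]+22KL=22KL=176W/\tau.$$

**Duplicates.** Per unit of weight, an outcome of draft $i$ contributes at most
$$d^i-k+|Q\cap\operatorname{supp}(n^i)|$$
to the new value of $\Phi$. This bound also holds for outcomes that are not short, because $d^i\ge k$.

The anchor is never in $Q$. Any other sensor $u$ belongs to $B$ with conditional probability $\theta_u$, by pairwise independence. Thus $\Pr[u\in Q]\le\theta_u$ for every draft and every $u\in U$. Using (P2),
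$$\sum_{i\in\mathcal A}z_i\,\mathbb E\big|Q\cap\operatorname{supp}(n^i)\big|\ \le\ \sum_{u\in U}2E_{\max}\,\theta_u\ =\ \frac{kZ}2.$$
So $\Phi$ decreases by at least $kZ/2$. By (5), this is at least $\Phi/(4J)$.

**Computation.** Number the sensors $1,\dots,N$, and choose $(x,y)$ uniformly in $[0,1)^2$. Put sensor $v\in U$ in $B$ when the fractional part of $x+vy$ is less than $\theta_v$. These fractional parts are uniform and pairwise independent. The set $B$ is constant on each cell of an arrangement of $O(N^2)$ lines. There are thus $O(N^4)$ outcomes of positive probability, and their probabilities are sums of polygon areas. All resulting drafts can be listed with polynomially many operations.

Finally, consider the total weight, the cost, the $q$ values $\Phi_{j'}$, and the $N$ loads in (P2). These are $N+q+2$ linear functions of the weights. While the list has more than $N+q+2$ drafts, Gaussian elimination finds a nonzero change of the weights that preserves all these functions. Follow it until a weight becomes zero, and delete that draft. This leaves a plan of the required size with all the stated properties. ∎
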